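\documentclass[letterpaper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}

\begin{center}
{\Large \textbf{An Elementary Proof of the Oracle Inequality in the Pile-up Model with Measurement Errors}}\\
~\\
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper gives a short proof of the oracle inequality of Comte and Rebafka for adaptive density estimation from piled-up and noisy observations. Talagrand's inequality is replaced by a first order expansion of a smoothed Hilbert norm, and the Dvoretzky--Kiefer--Wolfowitz inequality by a binomial tail bound. The estimator, the penalty and the assumptions are unchanged. The leading constant is $4$ and the residual term is of order $1/n$. A brief additional argument shows that the logarithmic term of the penalty can be dropped.
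\end{abstract}

\section{Introduction}

We consider the estimation of a density from observations that are distorted twice. Each variable of interest is perturbed by additive noise, and only the smallest of a random number of perturbed variables is recorded. This is the pile-up model with measurement errors. It describes fluorescence lifetime experiments in which the detector registers only the first photon after each laser pulse, with a random instrumental delay \citep{OCP}.

For this model \citet{CR} construct a deconvolution estimator from weighted order statistics and select its cut-off by penalization. Their main result, Theorem 3.1, is an oracle inequality for the mean integrated squared error. (A revised version of their paper appeared in 2012. All our comparisons are with the 2010 text.) The proof splits the error into a centered empirical process and a remainder due to the weights. The first part is handled by their Lemma 5.1, for which the reader is referred to the inequality of \citet{TAL} and to its application in \citet{CRT}. The second part relies on the Dvoretzky--Kiefer--Wolfowitz inequality in the form of \citet{MAS}.

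Talagrand's inequality is still the usual tool in adaptive deconvolution, see e.g.\ \citet{SCR}. An elementary alternative is to apply Hoeffding's inequality at each frequency, as \citet{DK} do for a different selection rule, at the price of a logarithmic loss. Here that approach does not give the theorem. It requires a term $\|w\|_\infty^2\ln(n)$ in the penalty, where $w$ is the weight function, whereas the theorem only provides $c_w^2\ln(n)$, where $c_w$ is the Lipschitz constant of $w$. When the pile-up effect is weak, $\|w\|_\infty$ is close to $1$ and $c_w$ is close to $0$.

The proof given below needs no empirical process theory. The main part of the error is a sum of independent vectors of $\mathbb{L}^2(\R)$, and we follow the function $(n/2+\|x\|^2)^{1/2}$ along the partial sums. Up to a small quadratic term, each increment is the component of the new vector in one direction, which is determined by the past. The required exponential bound then follows from $e^y\le 1+y+y^2$ for $|y|\le1$. The only concentration result that we quote is Hoeffding's bound for the binomial distribution.

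Several ideas come from earlier work. Following a smooth function of the norm along a martingale is the method of \citet{PIN}. Pathwise comparisons of a Hilbert norm with a scalar martingale appear in \citet{RS} and \citet{CM}. Our Lemma \ref{hilbert} is a variant of these arguments that keeps track of the directional variance. Bounds of this type are known: they follow from Talagrand's inequality, and \citet[Proposition 4.6]{JAN} obtains a martingale version from a log-determinant supermartingale. Only the short derivation matters here. The deterministic step of the proof is the standard one of model selection \citep{BBM}, and Lemma \ref{direction} is a version of the variance computation customary in deconvolution \citep{CRT}.

Section \ref{model} recalls the model and the estimator. Section \ref{selection} states the oracle inequality and two complements. The proofs are gathered in Section \ref{proofs}, where Subsection \ref{mainproof} contains the entire proof of the main theorem.

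\section{Estimator for the Pile-up Model with Measurement Errors}\label{model}

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the real space $\mathbb{L}^2(\R)$, and $h^*(u)=\int e^{-iux}h(x)\rmd x$.

\subsection{The model}

Let $X=Y+\eta$, where $Y$ and $\eta$ are independent and positive. The density $f_Y$ is unknown, while the density $f_\eta$ is fixed and known. We observe independent copies $Z_1,\dots,Z_n$ of
$$Z=\min\{X_1,\dots,X_N\}\;,$$
where the $X_k$ are independent copies of $X$, and $N\ge1$ is independent of them with known generating function $M(u)=\E(u^N)$. The distribution functions $G$ of $Z$ and $F_X$ of $X$ satisfy $1-G=M(1-F_X)$. By differentiation, the density $g$ of $Z$ satisfies
\begin{equation}\label{pileup}
f_X=(w\circ G)\,g\qquad\text{with}\quad w(u)=\frac1{M'(M^{-1}(1-u))}\;,
\end{equation}
see \citet{RRS} and \citet{CR}. As in the latter paper, we assume that for all $x,y\in[0,1]$
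\begin{equation}\label{hypw}
0<w_0\le w(x)\le w_1<\infty\qquad\text{and}\qquad |w(x)-w(y)|\le c_w|x-y|\;,
\end{equation}
and that the noise is ordinary smooth, written $\eta\sim OS(\gamma)$. This means that for some $c_0,C_0>0$
\begin{equation}\label{OS}
c_0(1+u^2)^{-\gamma}\le|f_\eta^*(u)|^2\le C_0(1+u^2)^{-\gamma}\;,\qquad u\in\R\;.
\end{equation}
Necessarily $\gamma>0$, by the Riemann--Lebesgue lemma. The variables $U_k=G(Z_k)$ are independent and uniform on $[0,1]$. Hence (\ref{pileup}) gives $\int_0^1w(u)\rmd u=1$, and $W=\int_0^1w^2(u)\rmd u$ satisfies $1\le W\le w_1$.

\subsection{Estimation procedure}

For an integer $m\ge1$ let $\bar S_m$ be the space of square integrable functions whose Fourier transform vanishes outside $[-\pi m,\pi m]$. Let $f_{Y,m}$ be the orthogonal projection of $f_Y$ on $\bar S_m$, and set
$$\phi_{m,z}(x)=\frac1{2\pi}\int_{-\pi m}^{\pi m}\frac{e^{iu(x-z)}}{f_\eta^*(u)}\rmd u\;,\qquad
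\Delta_\eta(m)=\frac1{2\pi}\int_{-\pi m}^{\pi m}\frac{\rmd u}{|f_\eta^*(u)|^2}\;.$$
The function $\phi_{m,z}$ is real and belongs to $\bar S_m$. Parseval's formula, relation (\ref{pileup}) and $f_X^*=f_Y^*f_\eta^*$ give
\begin{equation}\label{kernel}
\|\phi_{m,z}\|^2=\Delta_\eta(m)\qquad\text{and}\qquad \E[w(U_1)\phi_{m,Z_1}]=\E[\phi_{m,X}]=f_{Y,m}\;.
\end{equation}
We have $\Delta_\eta(m)\ge m$. By (\ref{OS}), the ratio $\Delta_\eta(m)/m^{2\gamma+1}$ lies between two positive constants depending only on $\gamma,c_0,C_0$.

With the order statistics $Z_{(1)}\le\dots\le Z_{(n)}$, the estimator of \citet{CR} reads
$$\bar f_m=\frac1n\sum_{k=1}^nw(k/n)\,\phi_{m,Z_{(k)}}\;.$$
Equivalently, $\bar f_m^*=\widehat{f_X^*}/f_\eta^*$ on $[-\pi m,\pi m]$, where $\widehat{f_X^*}(u)=n^{-1}\sum_kw(k/n)e^{-iuZ_{(k)}}$. In particular, $\bar f_m$ is the projection of $\bar f_\ell$ on $\bar S_m$ whenever $m\le\ell$.

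\section{Model Selection}\label{selection}

\subsection{The oracle inequality}

Let $\mathcal M_n=\{m\ge1:\Delta_\eta(m)\le n\}$. We suppose that this set is not empty, which forces $n\ge2$. The cut-off is selected by
\begin{equation}\label{select}
\bar m\in\arg\min_{m\in\mathcal M_n}\left[-\|\bar f_m\|^2+\pen(m)\right],\qquad
\pen(m)=\kappa'\left(W+\kappa''c_w^2\ln(n)\right)\frac{\Delta_\eta(m)}n\;.
\end{equation}
This is the rule of \citet{CR}, since their contrast takes the value $-\|\bar f_m\|^2$ at $\bar f_m$.

\begin{thm}\label{main}
Assume that $f_Y\in\mathbb{L}^2(\R)$ and that (\ref{hypw}) and (\ref{OS}) hold. If $\kappa'\ge8$ and $\kappa''\ge2$, then
\begin{equation}\label{oracle}
\E\|\bar f_{\bar m}-f_Y\|^2\le4\min_{m\in\mathcal M_n}\left(\|f_Y-f_{Y,m}\|^2+\pen(m)\right)+\frac{C'}n\;,
\end{equation}
where $C'$ depends only on $c_w$, the bounds on $w$ and the constants in (\ref{OS}).
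\end{thm}

This contains Theorem 3.1 of \citet{CR}, which asserts that for some numerical constants $\kappa',\kappa'',C$
\begin{equation}\label{original}
\E\|\bar f_{\bar m}-f_Y\|^2\le C\min_{m\in\mathcal M_n}\left(\|f_Y-f_{Y,m}\|^2+\pen(m)\right)+C'\frac{\ln(n)}n\;.
\end{equation}
The values $\kappa',\kappa''\ge8$ that appear in their proof are covered.

\subsection{Discussion of the penalty and the constants}

The two results of this subsection are not needed for Theorem \ref{main}. \citet{CR} point out that the logarithm in the penalty entails a loss in the rate of convergence. One further moment bound removes it.

\begin{thm}\label{nolog}
Theorem \ref{main} remains true for all $\kappa'\ge8$ and $\kappa''\ge0$.
\end{thm}

If $\int(1+u^2)^a|f_Y^*(u)|^2\rmd u\le L$ for some $a>0$, then $\|f_Y-f_{Y,m}\|^2\le L(\pi m)^{-2a}$. Take $\kappa''=0$ and $m$ of order $n^{1/(2a+2\gamma+1)}$ in (\ref{oracle}). It follows that $\bar f_{\bar m}$ attains the rate $n^{-2a/(2a+2\gamma+1)}$ without knowledge of $a$.

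In the original statement only $c_w$ and the bounds on $w$ are listed as arguments of $C'$, the noise density being fixed throughout. The next result shows that the dependence on the noise cannot be omitted, so that nothing is lost by displaying it in Theorem \ref{main}.

\begin{prop}\label{noise}
Let $\kappa'>0$ and $\kappa''\ge0$, and let $w$ satisfy (\ref{hypw}) with $c_w$ small enough in terms of $\kappa',\kappa''$. Then there are no constants $C,C'$ such that (\ref{original}) holds simultaneously for all $n$, all $f_Y\in\mathbb{L}^2(\R)$ and all $\eta\sim OS(1)$.
\end{prop}

\section{Proofs}\label{proofs}

The letter $K$ denotes constants that depend only on the constants in (\ref{hypw}) and (\ref{OS}).

\subsection{Proof of Theorem \ref{main}}\label{mainproof}

We use two lemmas, which are proved at the end of this subsection.

\begin{lem}\label{hilbert}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ centered random elements of $\mathbb{L}^2(\R)$ such that $\|\xi_1\|\le b$, $\E\|\xi_1\|^2\le1$ and $\E\langle t,\xi_1\rangle^2\le v$ whenever $\|t\|\le1$. Then $T=n^{-1/2}\|\xi_1+\dots+\xi_n\|$ satisfies
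$$\E\,e^{s(T-\sqrt2)}\le e^{1+2vs^2}\qquad\text{for }0\le s\le\sqrt n/b\;.$$
\end{lem}

\begin{lem}\label{direction}
Let $\delta=\min(\gamma/2,1/4)$. Then $\E\langle t,\phi_{m,X}\rangle^2\le K\Delta_\eta(m)m^{-2\delta}$ whenever $\|t\|\le1$.
\end{lem}

\noindent{\it Step 1: the selection rule.} Set
$$V_m=\|\bar f_m-f_{Y,m}\|^2\qquad\text{and}\qquad\Xi=\max_{m\in\mathcal M_n}\left(V_m-\pen(m)/3\right)_+\;.$$
Fix $m\in\mathcal M_n$ and let $\ell=m\vee\bar m$. For $h\in\bar S_\ell$ we have
$$\|h\|^2-2\langle h,\bar f_\ell\rangle=\|h-f_Y\|^2-\|f_Y\|^2-2\langle h,\bar f_\ell-f_{Y,\ell}\rangle\;.$$
The left-hand side equals $-\|\bar f_{\bar m}\|^2$ at $h=\bar f_{\bar m}$, and it is at least $-\|\bar f_m\|^2$ at $h=f_{Y,m}$. With $A=\|\bar f_{\bar m}-f_Y\|$ and $B=\|f_{Y,m}-f_Y\|$, definition (\ref{select}) thus gives
$$A^2+\pen(\bar m)\le B^2+\pen(m)+2(A+B)\sqrt{V_\ell}\le\tfrac12A^2+2B^2+\pen(m)+3V_\ell\;.$$
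As $3V_\ell\le\pen(m)+\pen(\bar m)+3\Xi$, we get $A^2\le4B^2+4\pen(m)+6\Xi$. It remains to show that $\E\,\Xi\le K/n$. To this end we write $\bar f_m-f_{Y,m}=\nu_m+R_m$, where
$$\nu_m=\frac1n\sum_{k=1}^n\left[w(U_k)\phi_{m,Z_k}-f_{Y,m}\right],\qquad
R_m=\frac1n\sum_{k=1}^n\left[w(k/n)-w(U_{(k)})\right]\phi_{m,Z_{(k)}}\;.$$

\noindent{\it Step 2: the independent sum.} Define $T_m\ge0$ by $\|\nu_m\|^2=T_m^2W\Delta_\eta(m)/n$. We apply Lemma \ref{hilbert} to
$$\xi_k=\frac{w(U_k)\phi_{m,Z_k}-f_{Y,m}}{\sqrt{W\Delta_\eta(m)}}\;.$$
By (\ref{kernel}) these vectors are centered, with $\|\xi_1\|\le2w_1$ and $\E\|\xi_1\|^2\le1$. By (\ref{pileup}) and Lemma \ref{direction}, for $\|t\|\le1$,
$$\E\langle t,\xi_1\rangle^2\le w_1\E\langle t,\phi_{m,X}\rangle^2/\Delta_\eta(m)\le Km^{-2\delta}\;.$$
Since $m\le n$ on $\mathcal M_n$, we may take $s=m^\delta/(2w_1)$, and Markov's inequality gives $\PP(T_m>x)\le Ke^{-m^\delta(x-\sqrt2)/(2w_1)}$. For $x\ge3/2$ we have $m^\delta(x-\sqrt2)\ge m^\delta/12+(x-3/2)$. Therefore
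$$\E\left(T_m^2-\tfrac94\right)_+=\int_{3/2}^\infty2x\,\PP(T_m>x)\rmd x\le Ke^{-m^\delta/(24w_1)}\;.$$
As $\Delta_\eta(m)$ grows polynomially, this implies
\begin{equation}\label{sum}
\sum_{m\in\mathcal M_n}\Delta_\eta(m)\,\E\left(T_m^2-\tfrac94\right)_+\le K\;.
\end{equation}

\noindent{\it Step 3: the weights.} Let $Q$ be the average of the $n$ variables $q_k=n(U_{(k)}-k/n)^2$. By (\ref{hypw}), (\ref{kernel}) and the Cauchy--Schwarz inequality,
$$\|R_m\|^2\le c_w^2Q\,\Delta_\eta(m)/n\;.$$
A binomial variable with $n$ trials exceeds its mean by $ny$ or more with probability at most $e^{-2ny^2}$, and likewise for the lower tail \citep{HOE}. Now $U_{(k)}\le k/n-y$ means that at least $k$ of the $U_j$ are at most $k/n-y$, and $U_{(k)}>k/n+y$ means that fewer than $k$ of them are at most $k/n+y$. Hence $\PP(q_k>x)\le2e^{-2x}$ for every $k$, and by convexity
\begin{equation}\label{Q}
\E\left(Q-\tfrac12\ln(n)\right)_+\le\int_{\ln(n)/2}^\infty2e^{-2x}\rmd x=\frac1n\;.
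\end{equation}

\noindent{\it Step 4: conclusion.} From $(x+y)^2\le\frac{10}9x^2+10y^2$ and the choice of $\kappa',\kappa''$ we have
$$V_m\le\left(\tfrac{10}9WT_m^2+10c_w^2Q\right)\frac{\Delta_\eta(m)}n\;,\qquad
\frac{\pen(m)}3\ge\left(\tfrac52W+5c_w^2\ln(n)\right)\frac{\Delta_\eta(m)}n\;.$$
Since $\Delta_\eta(m)\le n$ on $\mathcal M_n$, it follows that
$$\Xi\le\frac{10W}{9n}\sum_{m\in\mathcal M_n}\Delta_\eta(m)\left(T_m^2-\tfrac94\right)_++10c_w^2\left(Q-\tfrac12\ln(n)\right)_+\;.$$
Thus $\E\,\Xi\le K/n$ by (\ref{sum}) and (\ref{Q}), which proves the theorem. $\Box$\\

\noindent{\it Proof of Lemma \ref{hilbert}.} The function $\psi(x)=(n/2+\|x\|^2)^{1/2}$ is convex and $1$-Lipschitz, with gradient $x/\psi(x)$. Fix $x$, and set $t=x/\psi(x)$ and $D=\psi(x+\xi_1)-\psi(x)$. Then $\|t\|\le1$ and $|D|\le b$. The convexity of $\psi$ and the concavity of the square root give
$$\langle t,\xi_1\rangle\le D\le\frac{2\langle x,\xi_1\rangle+\|\xi_1\|^2}{2\psi(x)}\le\langle t,\xi_1\rangle+\frac{\|\xi_1\|^2}{\sqrt{2n}}\;.$$
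Hence $\E D\le1/\sqrt{2n}$ and $\E D^2\le2v+b^2/n$. Let $\theta=s/\sqrt n\le1/b$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\E\,e^{\theta D}\le\exp\left(\frac\theta{\sqrt{2n}}+2v\theta^2+\frac1n\right).$$
This bound does not depend on $x$. We apply it conditionally with $x=\xi_1+\dots+\xi_{k-1}$, for $k=n,\dots,1$. As $\psi(0)=\sqrt{n/2}$, we obtain
$$\E\,e^{sT}\le\E\,e^{\theta\psi(\xi_1+\dots+\xi_n)}\le e^{\theta\sqrt{2n}+2nv\theta^2+1}=e^{s\sqrt2+2vs^2+1}\;.\qquad\Box$$

\noindent{\it Proof of Lemma \ref{direction}.} Let $I=[-\pi m,\pi m]$ and $h=t^*/\overline{f_\eta^*}$. By Parseval's formula, $\langle t,\phi_{m,z}\rangle=(2\pi)^{-1}\int_Ih(u)e^{iuz}\rmd u$. Using $2|h(u)h(u')|\le|h(u)|^2+|h(u')|^2$ and $|f_X^*|\le|f_\eta^*|$, we get
$$4\pi^2\,\E\langle t,\phi_{m,X}\rangle^2=\iint_{I^2}h(u)\overline{h(u')}f_X^*(u'-u)\,\rmd u\,\rmd u'\le\int_I|h|^2\int_{-2\pi m}^{2\pi m}|f_\eta^*|\;.$$
By (\ref{OS}), the first integral on the right is at most $Km^{2\gamma}$. The second is at most $Km^{1-2\delta}$, because $|f_\eta^*(u)|\le\sqrt{C_0}\,|u|^{-2\delta}$. Finally $m^{2\gamma+1}\le K\Delta_\eta(m)$. $\Box$

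\subsection{Proof of Theorem \ref{nolog}}

Only the bound on $R_m$ has to be refined. For $m\in\mathcal M_n$ set
$$\Lambda_m=\frac{n\|R_m\|^2}{\Delta_\eta(m)}\;,\qquad r_{ij}=\frac{\langle\phi_{m,Z_i},\phi_{m,Z_j}\rangle}{\Delta_\eta(m)}\in[-1,1]\;,\qquad H=\frac1{n^2}\sum_{i,j=1}^nr_{ij}^2\;.$$
Expanding $\|R_m\|^2$ and applying the Cauchy--Schwarz inequality to the double sum gives $\Lambda_m\le c_w^2Q\sqrt H$.

For an integer $p\ge1$ we have $\E H^p=\E[r_{I_1J_1}^2\cdots r_{I_pJ_p}^2]$, where the $2p$ indices are uniform on $\{1,\dots,n\}$, independent of each other and of the data. If $J_p$ differs from all other indices, we integrate the last factor with respect to $Z_{J_p}$. The result is at most $Km^{-2\delta}$, by $g\le f_X/w_0$ and Lemma \ref{direction} with $t=\phi_{m,Z_{I_p}}/\sqrt{\Delta_\eta(m)}$. Otherwise we bound the last factor by $1$. Given the data and the other indices, this second case has probability at most $2p/n\le2pm^{-2\delta}$. Hence
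$$\E H^p\le(K+2p)\,m^{-2\delta}\,\E H^{p-1}\;.$$
Let $p$ be the smallest integer with $\delta p>2\gamma+2$. By induction $\E H^p\le Km^{-2\delta p}$, and by Step 3 and convexity $\E Q^{2p}\le\max_k\E q_k^{2p}\le K$. The Cauchy--Schwarz inequality then gives $\E\Lambda_m^p\le Km^{-\delta p}$.

For $\kappa'\ge8$ and $\kappa''\ge0$ we have $\pen(m)/3\ge(\frac52W+\frac16)\Delta_\eta(m)/n$. Moreover $(10\Lambda_m-\frac16)_+\le(60\Lambda_m)^p$. As in Step 4,
$$\E\,\Xi\le\frac1n\sum_{m\in\mathcal M_n}\Delta_\eta(m)\left[\tfrac{10}9W\,\E\left(T_m^2-\tfrac94\right)_++60^p\,\E\Lambda_m^p\right]\le\frac Kn\;,$$
and Step 1 concludes the proof. $\Box$

\begin{rem}{\rm
This argument also covers the model without noise. Consider nested subspaces of $\mathbb{L}^2([0,1])$, indexed by their dimensions $m\le n$, with orthonormal bases satisfying $\sum_\lambda\varphi_\lambda^2\le\Phi_0m$. Take $\phi_{m,z}=\sum_\lambda\varphi_\lambda(z)\varphi_\lambda$ and replace $\Delta_\eta(m)$ by $\Phi_0m$. The first identity in (\ref{kernel}) becomes an upper bound, which is all that was used. If $f_Y$ is bounded on $[0,1]$, then $\E\langle t,\phi_{m,Y}\rangle^2\le\sup_{[0,1]}f_Y$ for $\|t\|\le1$, which replaces Lemma \ref{direction}. This gives the oracle inequality of Theorem 2.1 in \citet{CR}, with penalty $8\Phi_0Wm/n$ and a residual term of order $1/n$.}
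\end{rem}

\subsection{Proof of Proposition \ref{noise}}

We may assume $c_w\le1/2$, so that $1/2\le w\le3/2$. For large $n$ let $\tau=122/n$, and let $Y$ be exponential with mean $n^{1/4}$. Let $\eta=\eta_0+\frac23\eta_1$, where $\eta_0$ is standard exponential and $\eta_1$ is an independent Bernoulli variable with parameter $(1-\tau)/2$. Then
$$|f_\eta^*(u)|^2=\frac{\cos^2(u/3)+\tau^2\sin^2(u/3)}{1+u^2}\;.$$
Thus $\eta\sim OS(1)$ and $\Delta_\eta(1)\le4(1+\pi^2)$. Since $\int_0^\pi(\cos^2y+\tau^2\sin^2y)^{-1}\rmd y=\pi/\tau$, we also have $\Delta_\eta(2)\le3(1+4\pi^2)/\tau\le n$. As $\|f_Y-f_{Y,1}\|^2\le n^{-1/2}$, the right-hand side of (\ref{original}) is $O(n^{-1/2})$.

Let $u_0=3\pi/2$ and $\zeta=n^{-1/2}\sum_kw(U_k)\cos(u_0Z_k)$. By Markov's inequality and (\ref{Q}), the event $\Omega=\{n^{-1}\sum_kZ_k\le\sqrt n,\ Q\le\ln(n)\}$ has probability $1-O(n^{-1/4})$. On $\Omega$ we have, for $|u-u_0|\le1/n$,
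$$|f_\eta^*(u)|\le\tau\qquad\text{and}\qquad\sqrt n\,|\widehat{f_X^*}(u)|\ge\zeta-\tfrac32-c_w\sqrt{\ln(n)}\;.$$
Set $\lambda_n=\kappa'(W+\kappa''c_w^2\ln(n))$ and $x_n=\frac32+c_w\sqrt{\ln(n)}+122\sqrt{\pi\lambda_n}$. Integrating over these frequencies shows that on $\Omega\cap\{\zeta>x_n\}$
$$\|\bar f_2\|^2-\|\bar f_1\|^2=\|\bar f_2-\bar f_1\|^2>\lambda_n\ge\pen(2)\;.$$
On this event $\bar m\ge2$, and the band $\pi<|u|\le2\pi$ alone yields $\|\bar f_{\bar m}-f_Y\|\ge\sqrt{\kappa'}-n^{-1/4}$.

The variables $w(U_k)\cos(u_0Z_k)$ are bounded by $3/2$. By (\ref{pileup}), their mean is $\mathrm{Re}\,f_X^*(u_0)=O(1/n)$, and their second moment is at least $\frac12\E\cos^2(u_0X)$, which tends to $1/4$. The Berry--Esseen theorem \citep[Section XVI.5]{FEL} states that the distribution function of a standardized sum of $n$ i.i.d.\ variables with variance $\sigma^2$ and centered absolute third moment $\rho$ differs from the standard normal one, $\Phi$, by at most $3\rho/(\sigma^3\sqrt n)$. Hence, for large $n$,
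$$\PP(\Omega\cap\{\zeta>x_n\})\ge1-\Phi(3x_n)-O(n^{-1/4})\;.$$
Here $x_n\le(1+122\sqrt{\pi\kappa'\kappa''})\,c_w\sqrt{\ln(n)}+O(1)$. So if $c_w$ is small enough, this probability exceeds $n^{-1/8}$ for large $n$. The risk is then at least $\kappa'n^{-1/8}/2$, which contradicts (\ref{original}). $\Box$

\end{document}
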